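# Optimal choice among adaptive location estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of the centre of an unknown symmetric density with finite Fisher information and a finite moment of some positive order. Suppose that $M$ translation equivariant estimates are given, each based on at most $(1-\eta)n$ observations and otherwise arbitrary. We construct an estimate from $n$ observations whose relative loss of efficiency, at every such density, is at most $1+\eta$ times the smallest of the $M$ losses, plus a remainder. Here $\eta$ is any sufficiently small constant and $n$ is large. If the score function has smoothness $r$ in a weighted $L_2$ sense, the remainder is of order $(\log M/n)^{r/(r+1)}$. When $r$ is unknown, $\log(nM)$ replaces $\log M$. We show that these orders cannot be improved for $\log_2M\le n^{1/(2r+3)}$, and we give matching bounds for general moduli of smoothness. As a consequence, for any countable collection of methods there is one estimate that is at least as good as each of them to second order. This holds at every infinitely smooth density at which the loss of the method varies regularly with index greater than $-1$.

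*AMS Classification:* 62G05; 62G20; 62C20

*Keywords:* Adaptive estimation; Aggregation; Bandwidth choice; Oracle inequality; Second order efficiency; Semiparametric location model

## 1. Introduction

This paper is about choosing among estimates of location with the help of the data. We observe $X_i=\theta+\varepsilon_i$ $(1\le i\le n)$, where the errors are independent and have an unknown symmetric density $f$. Write $\psi=-f'/f$ for the score function and $I=\int\psi^2f$ for the Fisher information. For a translation equivariant estimate $T$ based on $m$ observations, the relative loss of efficiency is

$$L(T,f)=mI\,E(T-\theta)^2-1. \tag{1.1}$$

It is never negative. Following Stein (1956), Stone (1975) and Bickel (1982), many estimates are known to be efficient to first order without knowledge of $f$. They differ in the speed at which the loss disappears, and their performance depends strongly on smoothing parameters (Hsieh and Manski, 1987).

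Mammen and Park (1997) expanded the loss of a stochastic approximation to a kernel based estimate. With the best bandwidths it is of order $n^{-4/7}$, up to logarithms. These bandwidths depend on $f$, and their estimation was left open. Mammen and Park also warned that a procedure which is optimal in a fitted model may lose its optimality because the choice of the model is random. This raises a general question: how much does such a choice have to cost?

There are two obstacles. The error $T-\theta$ is never observed, so ordinary cross-validation does not apply. Moreover, the relative differences to be resolved, such as $n^{-4/7}$, are smaller than the accuracy $n^{-1/2}$ with which one can hope to estimate a variance.

Our main result answers the question for an arbitrary list $T_1,\dots,T_M$ of equivariant estimates, each using at most $(1-\eta)n$ observations. Nothing is assumed about their form. They may be kernel, spline, rank or Bayes estimates, and they need not have a stochastic expansion. For densities whose score has smoothness $r$, as defined in Section 2, and for small $\eta$ and large $n$, we construct $\hat\theta_n$ with

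$$L(\hat\theta_n,f)\le(1+\eta)\min_{j\le M}L(T_j,f)+C\Big(\frac{\log M}{n}\Big)^{r/(r+1)}. \tag{1.2}$$

Each loss in (1.2) is normalized by its own sample size, so the smaller samples of the $T_j$ involve no first order concession. We prove that no equivariant estimate achieves a remainder of smaller order, as long as $\log_2M\le n^{1/(2r+3)}$. Under the assumptions of Mammen and Park one has $r=4$. The remainder for polynomially many tuning constants is then $(\log n/n)^{4/5}$, which is negligible against $n^{-4/7}$. Heavy tails, which they excluded, are allowed.

Data-driven smoothing in this model was studied by Faraway (1992), Jin (1992) and Park (1993), with first order guarantees. The results on combining estimates in Lavancier and Rochet (2016) and Guerre and Wang (2026) also concern the leading term of the risk. Among recent work on location, Gupta et al. (2023) give finite sample bounds for a kernel method with a given bandwidth, and Wang and Gao (2026) obtain optimal rates up to constant factors. The closest second order results are for other models: Golubev and Härdle (2002) treat partial linear models, and Dalalyan et al. (2006) and Dalalyan (2007) treat a shift in Gaussian white noise. Their estimates belong to specified families built from linear smoothers. We know of no earlier second order comparison with arbitrary estimates.

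Several tools are borrowed. The form of the question comes from aggregation of curve estimates (Nemirovski, 2000; Tsybakov, 2003). That a good location estimate contains a good score estimate is due to Klaassen and van Zwet (1985). We compare score estimates by the criterion of Cox (1985) and Hyvärinen (2005); see Feng et al. (2024) and Lewis et al. (2025) for recent work on score estimation. Sample splitting is used as in Schick (1986). The new point is that the score estimates extracted from arbitrary procedures can be smoothed, compared and converted back into a location estimate while keeping the second order constant, at a cost of optimal order.

Section 2 lists the assumptions. Section 3 gives the estimate and the upper bound, and Section 4 gives the lower bounds. Applications are in Section 5 and proofs in Section 6.

## 2. Assumptions

**(A.1)** The density $f$ is symmetric and absolutely continuous, and $I<\infty$.

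We put $\psi=0$ where $f=0$, and write $\varphi=\psi/I$, $\langle u,v\rangle=\int uvf$ and $\|u\|^2=\langle u,u\rangle$. The unweighted $L_2$ norm is $\|\cdot\|_2$. For an integer $r\ge1$, the roughness of $f$ at bandwidth $g$ is measured by

$$b_f(g)=\int\psi^2\min(1,|g\psi|^{2r})f+\inf_\chi\big\{\|\psi-\chi\|^2+g^{2r}\|\chi^{(r)}\|^2\big\}.$$

The infimum is over functions with a locally absolutely continuous $(r-1)$th derivative. The function $b_f$ is nondecreasing and at most $2I$, and $b_f(g)/g^{2r}$ is nonincreasing. Dominated convergence and the density of smooth functions in $L_2(f)$ show that $b_f(0+)=0$.

We call $\omega:(0,1]\to(0,1]$ a *modulus* if it is nondecreasing, $\omega(g)/g^{2r}$ is nonincreasing, $\omega(0+)=0$ and $\omega(1)=1$.

**(A.2)** For a modulus $\omega$ and a constant $B\ge2$, $f$ belongs to the class $\mathcal F=\mathcal F(r,\omega,B)$ of densities that satisfy (A.1) and

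$$B^{-1}\le I\le B,\qquad \int|x|^{1/B}f\le B,\qquad b_f(g)\le B\omega(g)\quad(0<g\le1).$$

Every density with (A.1) and a finite moment of some positive order lies in such a class: take $\omega=b_f/b_f(1)$.

We say that the score has *smoothness $r$* if (A.2) holds with $\omega(g)=g^{2r}$ for some $B$. Given the moment, it suffices that $\psi$ is $r$ times continuously differentiable with $\|\psi^{(r)}\|<\infty$ and $\int|\psi|^{2r+2}f<\infty$. We call $f$ *infinitely smooth* if its score has smoothness $r$ for every $r$. The normal, logistic and Student densities, including the Cauchy density, are infinitely smooth.

**(A.3)** $T_1,T_2,\dots$ are real valued, measurable and translation equivariant, and $T_j$ is a function of $m_j\le(1-\eta)n$ observations.

The list may depend on $n$. A finite list is continued by repeating its last member.

For $1\le x\le n$, let $g_n(x)\in[n^{-1/2},1]$ solve $g^2\omega(g)=x/n$, and put

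$$\rho_n(x)=\omega(g_n(x))=\frac{x}{n\,g_n(x)^2}.$$

For $\omega(g)=g^{2r}$ this is $\rho_n(x)=(x/n)^{r/(r+1)}$.

The letters $C$ and $c$ denote positive constants that may change from place to place. They never depend on $n$, on the list, or on the particular $f\in\mathcal F$.

## 3. Optimal choice among location estimates: Construction and upper bound

Fix an integer $R\ge1$, a number $\eta\in(0,1/2]$ and a largest bandwidth $g_0\in[n^{-1/2},1]$. Put

$$G=\{g_0,\ g_0/2,\ g_0/4,\dots\}\cap[n^{-1/2},1].$$

Two constants $\kappa=\kappa(\eta)\in(0,\eta/8]$ and $\Gamma=\Gamma(\kappa,R)\ge1$ are specified in Section 6. We need two operations.

The first extracts an estimate of $\varphi$ from a location estimate $T$ based on $m$ observations:

$$\varphi_T(x;z_1,\dots,z_{m-1})=\sum_{i=1}^m2^{-m}\sum_{\sigma\in\{\pm1\}^m}\sigma_i\,T(\sigma_1z_1,\dots,\sigma_{i-1}z_{i-1},\sigma_ix,\sigma_{i+1}z_i,\dots,\sigma_mz_{m-1}). \tag{3.1}$$

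This function is odd in $x$ and even in each $z_l$. It may be arbitrarily rough.

The second operation smooths. There is a compactly supported, continuously differentiable scaling function $\Phi$ with the following properties (Daubechies, 1992, Chapters 6 and 7; Härdle et al., 1998, Chapter 8).

- Its integer translates are orthonormal.
- The spaces $V_g$ of all sums $\sum_lc_l\Phi(\cdot/g-l)$ satisfy $V_g\subset V_{g/2}$.
- The operator $\Pi_g$ with kernel $g^{-1}\sum_l\Phi(x/g-l)\Phi(y/g-l)$ reproduces polynomials of degree less than $R$.

On unweighted $L_2$, $\Pi_g$ is an orthogonal projection. Let $[u]_g$ be $u$ truncated to $[-1/g,1/g]$, and define $S_gu$ as the odd part of $\Pi_g[u]_g$. Then $S_gu$ lies in the space $V_g^o$ of odd parts of elements of $V_g$, and $|S_gu|\le A/g$ with $A=A(R)$. Finally, let $q_1=0,q_2,q_3,\dots$ enumerate the odd, compactly supported step functions with rational breakpoints and values.

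We now define a rule that turns training values into an estimate $\hat\varphi$. The training values are divided into block 0, of size $\lfloor(1-\eta)n\rfloor$, and blocks 1 to 4, each of size $k=\lfloor\eta n/8\rfloor$. Write $P_i$ for the average over block $i$.

1. Let $\varphi_j$ be the function (3.1) for $T_j$, computed from the first $m_j-1$ values of block 0.
2. For $g\in G$ put $u=S_g\varphi_j$ and $\hat c=P_1u'/P_1u^2$, with $\hat c=0$ if the denominator vanishes. Define the candidates $\chi_{2j,g}=S_g(\hat cu)$ and $\chi_{2l-1,g}=S_gq_l$.
3. For $g\in G$ let $\hat\chi_g$ be the first candidate $\chi_{\nu,g}$ that minimizes
$$P_2(\chi_{\nu,g}^2-2\chi_{\nu,g}')+2\Gamma\,\frac{1+2\log\nu}{kg^2}.$$
4. Let $\hat g$ be the largest $g\in G$ that minimizes
$$P_3(\hat\chi_g^2-2\hat\chi_g')+2\Gamma\,\frac{1+3\log(g_0/g)}{kg^2}.$$
5. Put $\hat\chi=\hat\chi_{\hat g}$ and $\hat\varphi=\hat\chi/\max(P_4\hat\chi',\eta/2)$.

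All candidates are odd, so $\hat\varphi$ depends on the training values only through their absolute values.

To estimate $\theta$, divide the sample into $K=\lceil1/\kappa\rceil$ folds $H_1,\dots,H_K$ whose sizes differ by at most one. The *preliminary estimate* from a fold is the lower median of the means of disjoint pairs of its observations; such an estimate is also used by Gupta et al. (2023). Let $\bar\theta_2=\dots=\bar\theta_K$ be the preliminary estimate from $H_1$, and let $\bar\theta_1$ be the one from $H_2$.

Compute $\hat\varphi_h$ by the above rule from the residuals $X_i-\bar\theta_h$, leaving out $H_h$ and the fold used for $\bar\theta_h$. For large $n$ at least $(1-\eta/2)n$ residuals remain, which is enough. Our estimate is

$$\hat\theta_n=n^{-1}\sum_{h=1}^K\sum_{i\in H_h}\big[\bar\theta_h+\hat\varphi_h(X_i-\bar\theta_h)\big]. \tag{3.2}$$

It is translation equivariant, and it uses the $T_j$ only by evaluating them.

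**Theorem 1.** *Assume (A.1)–(A.3) with $r\le R$ and $\eta\le1/B$. There are $C$ and $n_0$, depending only on $\mathcal F$, $\eta$ and $R$, such that for all $n\ge n_0$, $f\in\mathcal F$, $j\ge1$ and $g\in G$,*

$$L(\hat\theta_n,f)\le(1+\eta)L(T_j,f)+C\Big[b_f(g)+\frac{\log(2jg_0/g)}{ng^2}\Big]. \tag{3.3}$$

Estimating the score at bandwidth $g$ produces the term $n^{-1}g^{-3}$ in the expansion of Mammen and Park. By (3.3), choosing among score estimates at that bandwidth costs only $n^{-1}g^{-2}$ times a logarithm. The factor $g$ between these two terms is what makes the choice affordable.

**Corollary 1.** *Under the assumptions of Theorem 1 the following hold for $n\ge n_0$ and all $f\in\mathcal F$.*

*(i) If $2\le M\le2^n$ and $g_0=g_n(\log_2M)$, then*
$$L(\hat\theta_n,f)\le(1+\eta)\min_{j\le M}L(T_j,f)+C\rho_n(\log_2M).$$

*(ii) If $g_0=1$, so that the estimate does not depend on $r$, $\omega$ or $B$, then for every $j$ with $\log(nj)\le n$,*
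$$L(\hat\theta_n,f)\le(1+\eta)L(T_j,f)+C\rho_n(\log(nj)).$$

## 4. Accuracy of the bound in Section 3

We now show that the remainders in Corollary 1 come from the problem and not from our construction.

**Theorem 2.** *Let $\mathcal F=\mathcal F(r,\omega,B)$, where $\omega$ is any modulus and $B$ exceeds a constant depending only on $r$. Fix $\gamma\in(0,1]$. There are constants $c,C>0$ and a sequence $\vartheta_n\to0$ such that the following hold for all large $n$ and $n/2\le m\le n$.*

*(i) Let $2\le M\le2^n$ and $N=\lfloor\log_2M\rfloor$, and suppose that $Ng_n(N)\le1$. There are $f_1,\dots,f_M\in\mathcal F$ and equivariant estimates $T_1,\dots,T_M$ based on $m$ observations with $L(T_j,f_j)\le\vartheta_n\rho_n(N)$, such that every equivariant $T$ based on $n$ observations satisfies*
$$\max_{j\le M}L(T,f_j)\ge c\rho_n(N).$$

*(ii) There are $f_0,f_1\in\mathcal F$, with $f_0$ fixed and infinitely smooth, and equivariant estimates $T_0,T_1$ based on $m$ observations with $L(T_0,f_0)\le C/n$ and $L(T_1,f_1)\le\vartheta_n\rho_n(\log n)$, such that for every equivariant $T$ based on $n$ observations,*
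$$L(T,f_0)\le n^{-\gamma}\rho_n(\log n)\quad\text{implies}\quad L(T,f_1)\ge c\rho_n(\log n).$$

Since $\rho_n(x)/x$ is nonincreasing, $\rho_n(N)\ge\rho_n(\log_2M)/2$. Hence part (i) matches Corollary 1(i), and it would still do so if $1+\eta$ were replaced by any larger constant. For $\omega(g)=g^{2r}$ its condition reads $N\le n^{1/(2r+3)}$.

Part (i) also makes the warning of Mammen and Park quantitative. Even if one of $M$ models is exactly correct, and a nearly efficient estimate is available for each, ignorance of the correct model costs $\rho_n(\log_2M)$ in the worst case.

Part (ii) explains the $\log n$ in Corollary 1(ii). An estimate that attains at $f_0$ the polynomially smaller remainder of a smoother class must pay $\rho_n(\log n)$ on $\mathcal F$, already for $M=2$.

We do not determine whether the factor $1+\eta$ or the restriction $m_j\le(1-\eta)n$ can be removed with the same remainder.

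## 5. Applications

Consider first the estimate of Mammen and Park (1997), started from an equivariant preliminary estimate. Their assumptions bound $|f^{(l)}|/f$ by a polynomial for $l\le5$ and require exponential tails. This implies that the score has smoothness 4.

Let the list consist of their estimate at sample size $\lfloor(1-\eta)n\rfloor$, with both bandwidths, the trimming constants and the kernel ranging over any set of polynomial size. With $R\ge4$, Corollary 1(ii) gives

$$L(\hat\theta_n,f)\le(1+\eta)\min_jL(T_j,f)+O\big((\log n/n)^{4/5}\big).$$

The remainder is $o(n^{-4/7})$. The same bound holds for the Cauchy and $t(3)$ densities of their simulation study. It concerns actual mean squared errors and does not use their stochastic approximation.

More generally, one can compete with all members of a countable collection of methods at once. An example is the collection of all sequences of equivariant estimates that can be specified by a finite program.

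**Corollary 2.** *Let $\mathcal T$ be a countable set of sequences $(T_m)_{m\ge1}$, where $T_m$ is an equivariant estimate based on $m$ observations. There are equivariant estimates $\hat\theta_n$ and numbers $\eta_n\to0$ with the following property. For every $(T_m)\in\mathcal T$ and all $r$ and $B$, if $n$ is large enough, then for all $f\in\mathcal F(r,g^{2r},B)$,*

$$L(\hat\theta_n,f)\le(1+\eta_n)\min_{m\le(1-\eta_n)n}L(T_m,f)+n^{-r/(r+1)}(\log n)^2. \tag{5.1}$$

*In particular, if $f$ belongs to this class and $L(T_m,f)$ varies regularly in $m$ with index greater than $-r/(r+1)$, then*

$$\limsup_{n\to\infty}\frac{L(\hat\theta_n,f)}{L(T_n,f)}\le1. \tag{5.2}$$

*For infinitely smooth $f$ it suffices that the index is greater than $-1$.*

The comparison in (5.2) is at equal sample sizes, at a fixed density, and with the exact constant. We make no claim about computing time or about the size of the constants in moderate samples.

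## 6. Proofs

We write $s=\sqrt f$ and $b=b_f$. Under (A.1), $s$ is locally absolutely continuous and $s'=-\psi s/2$. For bounded $\chi$ with a bounded continuous derivative, integration by parts gives $\int\chi'f=\langle\chi,\psi\rangle$. Hence

$$\int(\chi^2-2\chi')f=\|\chi-\psi\|^2-I. \tag{6.1}$$

The proof of Theorem 1 rests on five lemmas and a proposition. The first lemma is a version of the inequality of Klaassen and van Zwet (1985).

**Lemma 1.** *Assume (A.1), and let $T$ be equivariant, based on $m$ observations, with finite risk. Then*

$$L(T,f)=mI\,E\Big(T-\theta-m^{-1}\sum_{i=1}^m\varphi(\varepsilon_i)\Big)^2. \tag{6.2}$$

*If $Z_1,\dots,Z_{m-1}$ are independent with density $f$, then*

$$E\|\varphi_T(\cdot\,;Z_1,\dots,Z_{m-1})-\varphi\|^2\le L(T,f)/I. \tag{6.3}$$

**Proof.** Take $\theta=0$. The map $t\mapsto\prod_if(x_i-t)$ is differentiable in $L_1$. For $v(y)=a\tanh(y/a)$, differentiation of $Ev(T+t)$ at $t=0$ therefore gives $Ev'(T)=E[v(T)\sum_i\psi(\varepsilon_i)]$. Letting $a\to\infty$ yields $E[T\sum_i\psi(\varepsilon_i)]=1$. Expanding the square proves (6.2).

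Let $U=T-m^{-1}\sum_i\varphi(\varepsilon_i)$ and $c_i=2^{-m}\sum_\sigma\sigma_iU(\sigma_1\varepsilon_1,\dots,\sigma_m\varepsilon_m)$. Bessel's inequality on $\{\pm1\}^m$ and the symmetry of $f$ give $\sum_iEc_i^2\le EU^2$. If $t_i$ is the $i$th summand in (3.1), then $Ec_i^2=E\|t_i-\varphi/m\|^2$. Thus

$$E\|\varphi_T-\varphi\|^2\le m\sum_iEc_i^2\le mEU^2=L(T,f)/I.\qquad\square$$

**Lemma 2.** *Assume (A.1) and $r\le R$.*

*(a) If $d\in V_g^o$ and $|d|\le2A/g$, then*
$$|d'|\le Cg^{-2},\qquad\|d'\|^2\le Cg^{-2}\big(\|d\|^2+b(g)\big),$$
*where $C$ depends only on $R$.*

*(b) For measurable $u$ and $t\in[1/B,B]$,*
$$\|S_gu-t\psi\|^2\le(1+\kappa)\|u-t\psi\|^2+Cb(g),$$
*where $C$ depends only on $\kappa$, $R$ and $B$.*

**Proof.** The kernel of $\Pi_g$ is bounded by $C/g$ and vanishes for $|x-y|>C_0g$. For a cell $J=[lg,(l+1)g]$, let $J^*$ be its closed $C_0g$-neighbourhood. The sets $J^*$ have bounded overlap. Given $\kappa'\in(0,1]$, call $J$ *good* if $\sup_{J^*}s\le(1+\kappa')\inf_{J^*}s$, and *bad* otherwise.

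Put $y_0=\kappa'/(2|J^*|)$. On a bad cell,

$$\frac{\kappa'}2\sup_{J^*}s\le\int_{J^*}|s'|\le\int_{J^*}|s'|\,1(|\psi|>y_0)+\frac{\kappa'}4\sup_{J^*}s.$$

By the Cauchy–Schwarz inequality, $\sup_{J^*}f\le Cg\int_{J^*}\psi^21(|\psi|>y_0)f$. Since $gy_0$ is a constant, summation gives

$$\sum_{J\text{ bad}}\int_Jf\le Cg^2b(g), \tag{6.4}$$

with $C$ depending only on $\kappa'$ and $R$.

(a) Take $\kappa'=1$. After rescaling, the restrictions of $V_g^o$ to cells lie in one finite dimensional space of $C^1$ functions. Hence $\sup_J|d'|\le Cg^{-1}\sup_J|d|$ and $\int_J(d')^2\le Cg^{-2}\int_Jd^2$. On good cells the second inequality persists with the weight $f$. By the first inequality and (6.4), the bad cells contribute at most $Cg^{-2}b(g)$.

(b) Taking odd parts is a contraction in $L_2(f)$, so it suffices to treat $\Pi_g[u]_g$. Put $w=[t\psi]_g$ and $v=[u]_g-w$. Then

$$\Pi_g[u]_g-t\psi=\Pi_gv+(\Pi_gw-w)+(w-t\psi),$$

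where $\|v\|\le\|u-t\psi\|$ and $\|w-t\psi\|^2\le Cb(g)$. The first two terms are bounded by $C/g$. By (6.4), the bad cells contribute at most $Cb(g)$ to their squared norms.

For $x$ in a good cell,

$$|s(x)\Pi_gv(x)-\Pi_g(sv)(x)|\le C\kappa'g^{-1}\int_{|y-x|\le C_0g}|sv|(y)\,dy.$$

As $\Pi_g$ is a contraction in unweighted $L_2$, the $L_2(f)$ norm of $\Pi_gv$ over the good cells is at most $(1+C\kappa')\|v\|$, with $C=C(R)$.

Next, let $\chi$ be as in the definition of $b$, and let $\pi$ be the Taylor polynomial of $t\chi$ of degree $r-1$ at the centre of a good cell $J$. Since $\Pi_g\pi=\pi$,

$$\int_J(\Pi_gw-w)^2\le C\int_{J^*}(w-\pi)^2\le C\int_{J^*}\big[(w-t\chi)^2+g^{2r}(\chi^{(r)})^2\big].$$

Insert the weight $f$, sum over good cells and minimize over $\chi$. The result is at most $Cb(g)$. Choosing $\kappa'$ small relative to $\kappa$ completes the proof. $\square$

The next lemma follows the usual analysis of hold-out selection by Bernstein's inequality; see Massart (2007). Lemma 2(a) supplies the variance bound.

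**Lemma 3.** *There is $\Gamma=\Gamma(\kappa,R)\ge1$ with the following property for every $f$ satisfying (A.1). Let $\chi_\nu\in V^o_{g_\nu}$ be countably many nonrandom functions with $g_\nu\in G$ and $|\chi_\nu|\le A/g_\nu$. Let $x_\nu>0$ satisfy $x_\nu\le x_\mu$ whenever $g_\nu>g_\mu$. Put*
$$W_\nu=\|\chi_\nu-\psi\|^2,\qquad p_\nu=\Gamma x_\nu/(kg_\nu^2).$$
*Suppose that $\hat\nu$ minimizes $P(\chi_\nu^2-2\chi_\nu')+2p_\nu$, where $P$ averages over $k$ independent draws from $f$. Then for every fixed $\mu$,*

$$(1-\kappa)W_{\hat\nu}+p_{\hat\nu}\le(1+\kappa)W_\mu+3p_\mu+b(g_\mu)+\zeta,$$

*where $\zeta\ge0$ and $E\zeta\le\Gamma k^{-1}\sum_\nu e^{-x_\nu}(g_\nu^{-2}+g_\mu^{-2})$.*

**Proof.** Put $\bar g=\min(g_\nu,g_\mu)$, $d=\chi_\nu-\chi_\mu\in V_{\bar g}^o$ and $u_\nu=d(\chi_\nu+\chi_\mu)-2d'$. By (6.1), $u_\nu$ has mean $W_\nu-W_\mu$. By Lemma 2(a),

$$|u_\nu|\le C\bar g^{-2},\qquad\|u_\nu\|^2\le C\bar g^{-2}\big(W_\nu+W_\mu+b(g_\mu)\big).$$

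Bernstein's inequality shows, for a suitable $\Gamma$ and all $y\ge0$, that

$$W_\nu-W_\mu-Pu_\nu\le\kappa\big(W_\nu+W_\mu+b(g_\mu)\big)+\frac{\Gamma(x_\nu+y)}{k\bar g^2}$$

with probability at least $1-e^{-x_\nu-y}$. Let $\zeta_\nu$ be the positive part of the left side minus the right side at $y=0$. Integrating over $y$ gives $E\zeta_\nu\le\Gamma e^{-x_\nu}/(k\bar g^2)$. Put $\zeta=\sum_\nu\zeta_\nu$.

The ordering of the weights implies $\Gamma x_\nu/(k\bar g^2)\le p_\nu+p_\mu$. The definition of $\hat\nu$ implies $Pu_{\hat\nu}\le2p_\mu-2p_{\hat\nu}$. Together these give the claim. $\square$

Lemma 3 applies to Steps 3 and 4, conditionally on the earlier blocks. In both cases the chosen weights give $E\zeta\le C/(kg_\mu^2)$.

From here on constants may depend on $\mathcal F$, $\eta$ and $R$.

**Lemma 4.** *Assume (A.2). For every $p>0$ and all large $\ell$, the preliminary estimate from $\ell$ pairs satisfies $E|\bar\theta-\theta|^p\le C_p\ell^{-p/2}$.*

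**Proof.** We have $\sup f\le\int|f'|\le\sqrt B$, and the moment bound gives $\int f^2\ge c$. The density of $(\varepsilon_1+\varepsilon_2)/2$ is therefore Lipschitz and at least $c$ at zero, uniformly over $\mathcal F$. Let $\pi_t$ be the probability that this variable exceeds $t>0$. Chernoff's bound gives

$$\Pr(|\bar\theta-\theta|>t)\le2\{4\pi_t(1-\pi_t)\}^{\ell/2}.$$

The quantity in braces is at most $\exp(-c\min(t,1)^2)$ and also at most $Ct^{-1/B}$. Integration over $t$ proves the lemma. $\square$

A residual has the form $Y=\varepsilon+\delta$ with $\delta=\theta-\bar\theta$. For fixed $\delta$, $|Y|$ is distributed as the absolute value of a variable with the symmetric density

$$f_\delta=\tfrac12\{f(\cdot-\delta)+f(\cdot+\delta)\}.$$

By convexity of Fisher information, $f_\delta$ satisfies (A.1) with information at most $I$. Write $\|u\|_\delta^2=\int u^2f_\delta$. Let $a_\delta=f(\cdot-\delta)/f_\delta-1$, with $a_\delta=0$ where $f_\delta=0$. This is an odd function.

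**Lemma 5.** *Assume (A.2) and $r\le R$. Put $\chi_*=S_g\psi$ and $t_\delta=|\delta|\,(b(g)^{1/2}+|\delta|/g)$. For all real $\delta$ and bounded odd $u$,*

$$\|\sqrt{f_\delta}-s\|_2\le C\min(|\delta|,t_\delta), \tag{6.5}$$

$$\|\chi_*(\cdot+\delta)-\chi_*\|\le C|\delta|/g,\qquad\|a_\delta\|_\delta\le C|\delta|, \tag{6.6}$$

$$\Big|\int u(y)f(y-\delta)\,dy-\delta\langle u,\psi\rangle\Big|\le Ct_\delta\big(\|u\|_\delta+|\delta|\sup|u|\big). \tag{6.7}$$

**Proof.** Lemma 2 gives $\|\chi_*-\psi\|^2\le Cb(g)$ and $\|\chi_*'\|\le C/g$. Hence $\|(\chi_*s)'\|_2\le C/g$. Put $s_\pm=s(\cdot\mp\delta)$. Integrating $s'=-\psi s/2$ yields

$$\|s_\pm-s\|_2\le C|\delta|,\qquad\|s_\pm-s(1\pm\delta\chi_*/2)\|_2\le Ct_\delta. \tag{6.8}$$

The map $(x,y)\mapsto\{(x^2+y^2)/2\}^{1/2}$ is Lipschitz. So $\sqrt{f_\delta}$ is within $C|\delta|$ of $s$, and within $Ct_\delta$ of $s(1+\delta^2\chi_*^2/4)^{1/2}$. The last function is within $\delta^2\|\chi_*^2\|\le C\delta^2/g$ of $s$. This proves (6.5).

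The first bound in (6.6) follows from

$$\|\chi_*(\cdot+\delta)-\chi_*\|\le\|(\chi_*s)(\cdot+\delta)-\chi_*s\|_2+\sup|\chi_*|\,\|s_--s\|_2.$$

Let $s_e=(s_++s_-)/2$ and $s_o=(s_+-s_-)/2$. Then $f_\delta=s_e^2+s_o^2$ and $a_\delta f_\delta=2s_es_o$. Hence $a_\delta^2f_\delta\le4s_o^2$, which gives the second bound.

Finally, the integral in (6.7) equals $2\int us_es_o$, and

$$2\int us_es_o-\delta\langle u,\psi\rangle=\int us_e(2s_o-\delta\psi s)+\delta\int u(s_e-s)\psi s.$$

By (6.8), both $2s_o-\delta\psi s$ and $s_e-s$ have $L_2$ norm at most $Ct_\delta$. The Cauchy–Schwarz inequality gives (6.7). $\square$

Now fix $j$ and $g\in G$ with $L=L(T_j,f)<\infty$. Let $\rho$ be the square bracket in (3.3), and put

$$\varphi_*=\chi_*/I,\qquad\Delta=1+\sqrt n|\delta|.$$

Note that $nt_\delta^2\le C\Delta^4\rho$ and $\sup|\hat\varphi|\le C/\hat g\le C\sqrt n$.

We call a nonnegative quantity *negligible* if there is a fixed $p$ such that, for every $\lambda>0$, its expectation at fixed $\delta$ is at most $\Delta^p(\lambda L+C_\lambda\rho)$. This property is preserved by finite sums and by multiplication with constants or powers of $\Delta$. We write $o_\kappa$ for numbers that depend only on $\kappa$ and tend to zero with $\kappa$.

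**Proposition 1.** *Under the assumptions of Theorem 1, let the training values be independent with density $f_\delta$. If $\kappa$ is below an absolute constant, then $E\|\hat\varphi\|_\delta^2\le C$, the quantities $(n\hat g^2)^{-1}$ and $(\langle\hat\varphi,\psi\rangle-1)^2$ are negligible, and*

$$E\|\hat\varphi-\varphi_*\|_\delta^2\le(1+o_\kappa)L/I+\text{a negligible term}.$$

**Proof.** In parts (a)–(c) we take $\delta=0$.

*(a) The candidate from $T_j$.* Let $u=S_g\varphi_j$. Lemmas 1 and 2(b) give

$$E\|Iu-\psi\|^2\le(1+\kappa)IL+C\rho.$$

Condition on block 0 and suppose that $\|Iu-\psi\|^2\le I/4$. Then $c\le\|u\|\le C$. The averages $P_1u'$ and $P_1u^2$ have means $\langle u,\psi\rangle$ and $\|u\|^2$. Their variances are at most $C/(ng^2)$, by Lemma 2(a) and $|u|\le A/g$.

With $c^*=\langle u,\psi\rangle/\|u\|^2$, it follows that $E\min(1,(\hat c-c^*)^2)\le C/(ng^2)$. Since $c^*u$ is the projection of $\psi$ on $u$,

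$$\|\hat cu-\psi\|^2\le\|Iu-\psi\|^2+(\hat c-c^*)^2\|u\|^2.$$

So the conditional mean of $\min(I/4,\|\hat cu-\psi\|^2)$ is at most $\|Iu-\psi\|^2+C\rho$. This bound is trivial when $\|Iu-\psi\|^2>I/4$. A second use of Lemma 2(b) shows that $V=\min(\kappa I,\|\chi_{2j,g}-\psi\|^2)$ satisfies

$$EV\le(1+\kappa)^2IL+C\rho. \tag{6.9}$$

*(b) Selection.* There is a constant $l_0$ such that each $f\in\mathcal F$ has an $l\le l_0$ with $\|q_l-\psi\|^2\le\kappa I/2$. Indeed, by Lemma 2(b) one can fix $g_1$ so that $\|S_{g_1}\psi-\psi\|$ is as small as required, uniformly over $\mathcal F$. The functions $S_{g_1}\psi$ are uniformly bounded and Lipschitz, and $\mathcal F$ is tight, so finitely many step functions approximate them all.

For this $l$, Lemma 2(b) gives $\|\chi_{2l-1,g}-\psi\|^2\le\kappa I+C\rho$. The better of $\chi_{2j,g}$ and $\chi_{2l-1,g}$ thus has squared error at most $V+C\rho$. Apply Lemma 3 to Step 3 with this candidate for comparison, and then to Step 4 with $\hat\chi_g$. With $W=\|\hat\chi-\psi\|^2$ and $\hat x=1+3\log(g_0/\hat g)$ we obtain

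$$W+\frac{\hat x}{n\hat g^2}\le(1+o_\kappa)V+\xi,\qquad\xi\ge0,\quad E\xi\le C\rho. \tag{6.10}$$

For any $t>0$, distinguishing the cases $\hat x\ge t$ and $\hat x<t$ gives

$$\frac1{n\hat g^2}\le\frac{\hat x}{t\,n\hat g^2}+\frac{e^t}{ng_0^2}.$$

By (6.9) and (6.10), $(n\hat g^2)^{-1}$ is negligible. Since $V\le\kappa I$, we also have $\Pr(W>3\kappa I)\le\Pr(\xi>\kappa I)\le C\rho$.

*(c) Normalization.* Put $D=\langle\hat\chi,\psi\rangle$, $\hat D=P_4\hat\chi'$ and

$$\Omega=\{W\le3\kappa I,\ |\hat D-D|\le\kappa I\}.$$

Given blocks 0 to 3, $\hat D$ has mean $D$. On $\{W\le3\kappa I\}$ its variance is at most $C/(n\hat g^2)$, by Lemma 2(a). So $1_{\Omega^c}$ and $1_\Omega(\hat D-D)^2$ are negligible.

On $\Omega$ we have $|D-I|\le\sqrt{3\kappa}\,I$. Hence $\hat D\ge I/2\ge\eta/2$ and $\hat\varphi=\hat\chi/\hat D$. Moreover,

$$\|\hat\chi/D-\varphi\|^2=D^{-2}\|\hat\chi-(D/I)\psi\|^2\le(1+o_\kappa)W/I^2,$$

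while $\|\hat\varphi-\hat\chi/D\|$ and $|\langle\hat\varphi,\psi\rangle-1|$ are at most $C|\hat D-D|$. Therefore $1_\Omega(\langle\hat\varphi,\psi\rangle-1)^2$ is negligible, and

$$E1_\Omega\|\hat\varphi-\varphi\|^2\le(1+o_\kappa)L/I+\text{a negligible term}. \tag{6.11}$$

*(d) General $\delta$.* Since $T_j$ need not be continuous, we compare laws of the training sample and not its values. By (6.5), the squared Hellinger distance between its laws under $f_\delta$ and $f$ is at most $Cnt_\delta^2\le C\Delta^4\rho$. For a statistic $0\le U\le C$, the triangle inequality in $L_2$ then gives

$$E_\delta U\le(1+\kappa)E_0U+C\Delta^4\rho.$$

The statistics $(n\hat g^2)^{-1}$, $1_{\Omega^c}$, $1_\Omega(\langle\hat\varphi,\psi\rangle-1)^2$ and $1_\Omega\|\hat\varphi-\varphi\|^2$ are bounded. So the first three remain negligible, and (6.11) remains valid.

By (6.5), bounded functions $v$ satisfy

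$$\big|\,\|v\|_\delta-\|v\|\,\big|\le C|\delta|\sup|v|. \tag{6.12}$$

Consequently

$$\|\hat\varphi-\varphi_*\|_\delta\le\|\hat\varphi-\varphi\|+C\rho^{1/2}+C|\delta|(\hat g^{-1}+g^{-1}).$$

The squares of the last two terms are negligible. This settles the contribution of $\Omega$.

For $\Omega^c$, apply Lemma 3 to the density $f_\delta$. In Step 3, at bandwidth $g_0$, compare with $\chi_{1,g_0}=0$. In Step 4, compare with $\hat\chi_{g_0}$. The information of $f_\delta$ is at most $I$, and $ng_0^2\ge1$. Hence

$$\|\hat\varphi\|_\delta^2\le4\eta^{-2}\|\hat\chi\|_\delta^2\le C(1+\zeta),\qquad E\zeta\le\frac{C}{ng_0^2}\le C\min(1,\rho).$$

This proves $E\|\hat\varphi\|_\delta^2\le C$. With (6.12) it also gives

$$1_{\Omega^c}\big\{\|\hat\varphi-\varphi_*\|_\delta^2+(\langle\hat\varphi,\psi\rangle-1)^2\big\}\le C\Delta^21_{\Omega^c}+C\zeta,$$

which is negligible. $\square$

**Proof of Theorem 1.** Consider a fold $H_h$. Put $\delta=\theta-\bar\theta_h$, $Y_i=\varepsilon_i+\delta$ and $e=\hat\varphi_h-\varphi_*$, and write $\mu(u)=\int u(y)f(y-\delta)\,dy$. The rule uses only absolute values, so Proposition 1 applies to $\hat\varphi_h$ conditionally on $\delta$. We decompose

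$$\sum_{i\in H_h}[\hat\varphi_h(Y_i)-\delta-\varphi(\varepsilon_i)]=A_h+U_{h1}+U_{h2}+U_{h3},$$

where

$$A_h=\sum_{i\in H_h}e(Y_i)\{1-a_\delta(Y_i)\},\qquad U_{h1}=\sum_{i\in H_h}\{e(Y_i)a_\delta(Y_i)-\mu(e)\},$$

$$U_{h2}=\sum_{i\in H_h}\{\varphi_*(Y_i)-\mu(\varphi_*)-\varphi(\varepsilon_i)\},\qquad U_{h3}=|H_h|\{\mu(\hat\varphi_h)-\delta\}.$$

For a fixed odd function $e$, the conditional mean of $e(Y_i)$ given $|Y_i|$ is $e(Y_i)a_\delta(Y_i)$. Given the observations outside $H_h$, the sums $U_{h1}$ and $U_{h2}$ therefore have independent centred terms. By (6.6), their conditional variances are at most

$$Cn\delta^2(\hat g^{-2}+g^{-2})\qquad\text{and}\qquad Cn\{\delta^2g^{-2}+b(g)\}.$$

By (6.7),

$$n^{-1}U_{h3}^2\le C\Delta^2(\langle\hat\varphi_h,\psi\rangle-1)^2+C\Delta^4\rho\,(\|\hat\varphi_h\|_\delta^2+\Delta^2).$$

Proposition 1 shows that $n^{-1}U_{hl}^2$ is negligible for $l=1,2,3$.

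It remains to add the $A_h$ without losing a constant factor. The folds $H_2,\dots,H_K$ share one preliminary estimate. Condition on the observations in $H_1$ and on all $|Y_i|$ with $i\notin H_1$. This fixes $\hat\varphi_2,\dots,\hat\varphi_K$ simultaneously, while the signs of the $Y_i$ remain independent. The terms of $A_2+\dots+A_K$ are then independent and centred, with variances at most $e(Y_i)^2$. The same argument applies to $A_1$ separately, with $H_2$ in the role of $H_1$.

Let $Q$ be the maximum over $h$ of $E\|\hat\varphi_h-\varphi_*\|_\delta^2$. For large $n$ we obtain

$$E(A_2+\dots+A_K)^2\le nQ,\qquad EA_1^2\le2\kappa nQ.$$

Hence $E(\sum_hA_h)^2\le(1+o_\kappa)nQ$.

By Lemma 4, each fixed power of $\Delta$ has bounded expectation for large $n$. Also $\hat\theta_n$ has finite risk, because the $\hat\varphi_h$ are bounded. Now (6.2), (3.2) and Proposition 1 give, for every $\lambda>0$,

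$$L(\hat\theta_n,f)=\frac InE\Big\{\sum_h(A_h+U_{h1}+U_{h2}+U_{h3})\Big\}^2\le(1+o_\kappa)L+\lambda L+C_\lambda\rho.$$

Choose $\kappa=\kappa(\eta)$ so that $o_\kappa\le\eta/2$, and take $\lambda=\eta/2$. $\square$

**Proof of Corollary 1.** For (i), take $g=g_0$ in (3.3). For (ii), put $x=\log(nj)$ and take $g\in G$ with $g_n(x)\le g\le2g_n(x)$. Then $\omega(g)\le4^r\rho_n(x)$, and $\log(2j/g)\le x$ for $n\ge4$. $\square$

**Proof of Theorem 2.** Fix a positive symmetric $C^\infty$ density $f_0$ that is constant on $[1,2]$ and proportional to $e^{-|y|}$ for large $|y|$. Its score $\psi_0$ is bounded, and $\psi_0'$ has compact support. Fix also a nonzero $C^\infty$ function $\beta$ with compact support in $(0,1)$ and $\beta(1-y)=-\beta(y)$.

For (i) let $x=N$ and $t=1$. For (ii) let $N=1$ and $x=\log n$, and let $t\in(0,1]$ be a constant chosen below. Put

$$g=g_n(x),\qquad\rho=\rho_n(x),\qquad\alpha^2=\frac{tx}{nNg}=\frac{t\rho g}N.$$

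In (i) we have $g^3\omega(g)\le1/n$, and in (ii) we have $g^2\omega(g)=\log n/n$. So $g$, $\rho$ and $\alpha$ tend to zero, uniformly in the admissible $M$. For $\sigma\in\{\pm1\}^N$ define

$$f_\sigma(y)=f_0(y)\Big\{1+\alpha\sum_{l=0}^{N-1}\sigma_l\,\beta\Big(\frac{|y|-1}g-l\Big)\Big\}.$$

The perturbations lie in the cells $J_l=[1+lg,1+(l+1)g]\subset[1,2]$ and their reflections. By the antisymmetry of $\beta$, for large $n$ all $f_\sigma$ are densities with the same Fisher information.

*Membership in $\mathcal F$.* The score of $f_\sigma$ is $\psi_\sigma=\psi_0+\tilde\psi$, where the two terms have disjoint supports. We have

$$|\tilde\psi|\le C/g,\qquad\int(\tilde\psi^{(l)})^2\le C\rho g^{-2l}\quad(0\le l\le r).$$

In the definition of $b_{f_\sigma}(g')$, take $\chi=\psi_0$ if $g'\ge g$ and $\chi=\psi_\sigma$ otherwise. This gives

$$b_{f_\sigma}(g')\le C(g')^{2r}+C\rho\min\{1,(g'/g)^{2r}\}\le C\omega(g').$$

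The last step uses $\rho=\omega(g)$ and the two monotonicity properties of $\omega$. The information is bounded above and away from zero, and the first absolute moment is bounded. Thus $f_\sigma\in\mathcal F$ once $B$ exceeds a constant depending on $r$. The same holds for $f_0$.

*The estimates $T_\sigma$.* Split $m$ observations into two halves. Let $T_\sigma$ be the estimate of the form (3.2) that uses the known function $\varphi_\sigma=\psi_\sigma/I$ on each half, with the preliminary estimate from the other half. Put $\Lambda=\int(\psi_\sigma')^2\le C(1+\rho g^{-2})$. As $f_\sigma$ is bounded,

$$E\{\psi_\sigma(\varepsilon+\delta)-\psi_\sigma(\varepsilon)\}^2\le C\Lambda\delta^2.$$

The function $\delta\mapsto E\psi_\sigma(\varepsilon+\delta)$ vanishes at zero and has derivative $I$ there. Its second derivative is $\int\psi_\sigma'(\cdot+\delta)\psi_\sigma f_\sigma$, which is bounded by $C\Lambda^{1/2}$. By (6.2) and Lemma 4,

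$$L(T_\sigma,f_\sigma)\le C\Lambda(E\delta^2+nE\delta^4)\le C\Lambda/n\le C\rho(g^2+\rho).$$

This is at most $\vartheta_n\rho$ for a sequence $\vartheta_n\to0$. The same construction for $f_0$ gives $L(T_0,f_0)\le C/n$.

*Part (i).* List the $2^N\le M$ pairs $(f_\sigma,T_\sigma)$, with repetitions if necessary. On $J_l$ the function $\varphi_\sigma$ depends only on $\sigma_l$. Its two possible forms are at squared $L_2(J_l)$ distance at least $c\alpha^2/g$, and $f_\sigma\ge c$ on $J_l$.

Changing one sign changes $f_\sigma$ by at most $Cg\alpha^2=C/n$ in squared Hellinger distance. The laws of $n-1$ observations under neighbouring $\sigma$ therefore have Hellinger affinity at least $c$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimate of $\sigma$ then misclassifies at least $cN$ signs in expectation, for some $\sigma$.

Estimate $\sigma_l$ by the form that is closer to $\varphi_T$ in $L_2(J_l)$. It follows that for some $\sigma$,

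$$E_\sigma\int(\varphi_T-\varphi_\sigma)^2f_\sigma\ge cN\alpha^2/g=c\rho.$$

Inequality (6.3) proves (i).

*Part (ii).* We use the two point argument of Lepski (1990) and Brown and Low (1996). Let $f_1$ be $f_\sigma$ with $\sigma=1$, and let $\varphi_1$ be its normalized score. The chi-squared divergence of $f_1$ from $f_0$ is at most $C_1g\alpha^2=C_1t\log n/n$. Choose $t=\min(1,\gamma/(2C_1))$. The likelihood ratio of $n-1$ observations then has second moment at most $n^{\gamma/2}$ under $f_0$.

Let $d^2=\int_{J_0}\varphi_1^2\ge c\rho$, and consider the event $\mathcal E=\{\int_{J_0}\varphi_T^2>d^2/4\}$. Since $\psi_0=0$ on $J_0$, the hypothesis and (6.3) give $\Pr_0(\mathcal E)\le Cn^{-\gamma}$. By the Cauchy–Schwarz inequality, $\Pr_1(\mathcal E)\le Cn^{-\gamma/4}$. Outside $\mathcal E$ we have $\int(\varphi_T-\varphi_1)^2f_1\ge cd^2$. Another use of (6.3) gives $L(T,f_1)\ge c\rho$. $\square$

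**Proof of Corollary 2.** Enumerate $\mathcal T$. For an integer $q\ge2$, use the estimate (3.2) with $\eta=1/q$, $R=q$ and $g_0=1$. Its list contains, one sequence after another, all members with $m\le(1-\eta)n$. The members of the $i$th sequence then have positions at most $in$.

Let $C_q$ and $n_q$ be constants for which Corollary 1(ii) holds on all the classes $\mathcal F(r,g^{2r},q)$ with $r\le q$. Choose $q=q(n)\to\infty$ so slowly that eventually $n\ge n_q$ and $C_q\le\log n$. Put $\eta_n=1/q(n)$.

For fixed $r$ and $B$, the class $\mathcal F(r,g^{2r},B)$ is contained in $\mathcal F(r,g^{2r},q)$ once $q\ge B+1$. For fixed $i$ and large $n$, the remainder is therefore at most

$$\log n\,\{\log(in^2)/n\}^{r/(r+1)}\le n^{-r/(r+1)}(\log n)^2.$$

This proves (5.1). For (5.2), take $m=\lfloor(1-\eta_n)n\rfloor$. Regular variation gives $L(T_m,f)/L(T_n,f)\to1$, and the condition on the index makes the remainder $o(L(T_n,f))$. $\square$

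## References

Bickel, P.J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–671.

Brown, L.D. and M.G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

Cox, D.D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* **37**, 271–288.

Dalalyan, A.S. (2007). Stein shrinkage and second-order efficiency for semiparametric estimation of the shift. *Math. Methods Statist.* **16**, 42–62.

Dalalyan, A.S., G.K. Golubev and A.B. Tsybakov (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* **34**, 169–201.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM, Philadelphia.

Faraway, J.J. (1992). Smoothing in adaptive estimation. *Ann. Statist.* **20**, 414–427.

Feng, O.Y., Y.-C. Kao, M. Xu and R.J. Samworth (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

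Golubev, G. and W. Härdle (2002). On adaptive smoothing in partial linear models. *Math. Methods Statist.* **11**, 98–117.

Guerre, E. and Y. Wang (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.

Gupta, S., J.C.H. Lee and E. Price (2023). Finite-sample symmetric mean estimation with Fisher information rate. arXiv:2306.16573.

Härdle, W., G. Kerkyacharian, D. Picard and A. Tsybakov (1998). *Wavelets, Approximation, and Statistical Applications*. Springer, New York.

Hsieh, D.A. and C.F. Manski (1987). Monte Carlo evidence on adaptive maximum likelihood estimation of a regression. *Ann. Statist.* **15**, 541–551.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6**, 695–709.

Jin, K. (1992). Empirical smoothing parameter selection in adaptive estimation. *Ann. Statist.* **20**, 1844–1874.

Klaassen, C.A.J. and W.R. van Zwet (1985). On estimating a parameter and its score function. In: *Proc. Berkeley Conf. in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II. Wadsworth, Monterey, 827–839.

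Lavancier, F. and P. Rochet (2016). A general procedure to combine estimators. *Comput. Statist. Data Anal.* **94**, 175–192.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Lewis, R.M., O.Y. Feng, H.W.J. Reeve, M. Xu and R.J. Samworth (2025). Learning the score under shape constraints. arXiv:2512.14624.

Mammen, E. and B.U. Park (1997). Optimal smoothing in adaptive location estimation. *J. Statist. Plann. Inference* **58**, 333–348.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer, Berlin.

Nemirovski, A. (2000). Topics in non-parametric statistics. In: *Lecture Notes in Math.* **1738**. Springer, Berlin, 85–277.

Park, B.U. (1993). A cross-validatory choice of smoothing parameter in adaptive location estimation. *J. Amer. Statist. Assoc.* **88**, 848–854.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14**, 1139–1151.

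Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 187–195.

Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267–284.

Tsybakov, A.B. (2003). Optimal rates of aggregation. In: *Learning Theory and Kernel Machines*. Springer, Berlin, 303–313.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Wang, Q. and C. Gao (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
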